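# The Regret of Greedy Product Ranking under Social Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

Maglaras, Scarsini, Shin, and Vaccari study a platform that ranks products by their current ratings while consumers learn quality from reviews. Their main theorem gives the platform's long-run regret, asymptotically in the number of products, when the best product starts with the worst rating. We give a short proof that uses only one-variable calculus. In terms of the mass of consumers who buy nothing, every ranking policy satisfies the same scalar equation. This equation identifies the full-information benchmark without optimal control theory, and one application of the mean value theorem then gives the regret. The formula turns out to be exact for every number of products. We correct a constant factor and an endpoint value in the original statement, treat the semi-greedy policy by the same argument, and examine separately whether this market is the worst case.

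*Key words*: social learning, online reviews, product ranking, multinomial logit, regret

## 1. Introduction

### 1.1. Motivation

A good product with a poor initial rating can stay at the bottom of a list for a long time. Few consumers buy it there, so it collects few reviews and its rating recovers slowly. Maglaras et al. (2023), henceforth MSSV, quantify the resulting loss in a fluid model with multinomial logit (MNL) demand. Their main result, MSSV Theorem 4.1, is an explicit expression for the regret of the greedy ranking policy in this situation.[1]

Their proof first identifies the optimal policy of a fully informed platform. This uses an existence theorem for optimal controls, Pontryagin's maximum principle, and the characterization of optimal static rankings by Abeliuk et al. (2016). It then computes the sales of every product and a switching time under each of the two policies, and simplifies the difference of the revenues. We show that the control theory, the product-by-product calculation, and the computation of switching times can all be dropped.

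### 1.2. High-level Overview of the Proof

With a common price, maximizing revenue means minimizing the mass $s$ of consumers who buy nothing. Under MNL demand, the sales of a product per unit of $s$ depend only on its own rating and position. Its cumulative sales are therefore a fixed function of its *exposure*, the position weight it has accumulated over $s$. For a given $s$, a policy can redistribute exposure but cannot change its total.

In the market of interest, the rivals of the best product are identical and correctly rated, so only their total exposure matters. Counting the consumers who arrive by time $T$ gives
$$T=As+h(x),$$
where $x\le s$ is the exposure of the best product, and neither $A$ nor $h$ depends on the policy. The informed platform chooses $x=s$. The greedy platform eventually has $x=s-\Delta$ for an explicit constant $\Delta$. Subtracting the two equations gives the regret.

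### 1.3. Summary of the Main Results

Theorem 4.1 proves the regret formula of MSSV for every search cost in their model, as an identity for every number of products. It includes the optimality of the benchmark and the quasi-concavity of the regret in the quality gap. The complete proof consists of Appendices C.1 and C.2, and it invokes no result of MSSV. Two details of the original statement cannot hold as printed, and Remark 4.1 corrects them.

The remaining results are supplements. Theorem 4.2 gives the exact regret of the semi-greedy policy. Appendix B concerns a separate assertion, MSSV Proposition 4.2, that the market above is asymptotically the worst possible. We show that this is false in general, but true up to a constant factor for linear search costs.

### 1.4. Related Literature

The model, the policies, and the form of the regret expression are due to MSSV, whose proof is the only earlier one we know. Two of our ingredients also appear in their appendix. Their Lemma C.1 evaluates the no-purchase mass over a period of constant ranking by the substitution we use in (C.2). Their equation (C.29) writes revenue in terms of that mass. Our contribution is to combine these observations with the conservation of total exposure, obtaining one equation valid for all policies.

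Measuring MNL sales against no-purchases is an established idea. It underlies the sales-based linear program of Gallego et al. (2015) and the epochs of Agrawal et al. (2019). Sun et al. (2024) prove a related separability property for MNL fluid dynamics with stockouts. Closest in spirit, Baek et al. (2026, Theorem 3.1) study a model in which one review reveals quality. They use the fact that the expected number of no-purchases before a new product first sells does not depend on the other products offered. The decoupling of products in Lemma 3.1 is a deterministic analogue of Rubin's construction for urn processes (Davis, 1990). For quasi-concavity we use the standard argument for a ratio of a concave function to a positive affine one (Boyd and Vandenberghe, 2004, Section 3.4).

**Notation.** Dots denote time derivatives, and differential relations hold almost everywhere. The symbols $\Omega$, $\Theta$, and $\sim$ refer to $K\to\infty$, with $\sim$ meaning that the ratio tends to one.

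**The organization of the paper.** Section 2 recalls the model, Section 3 introduces exposure, and Section 4 states the theorems. Appendix A lists the symbols, Appendix B treats the worst case, and Appendix C proves the results of Sections 3 and 4.

## 2. Modeling Framework

### 2.1. Fluid Setting

**Products and ratings.** There are $K\ge2$ products. As in MSSV Assumption 4.1, they have a common price $p>0$ and a common prior weight $B_0>0$. A *configuration* $Q$ assigns to product $k$ a quality $q_k\in[0,1]$ and an initial rating $\hat q_{k,0}\in[0,1]$, with $q_1\ge\dots\ge q_K$. After sales of $b$, the rating of product $k$ is
$$\hat q_k(b)=q_k-(q_k-\hat q_{k,0})\frac{B_0}{B_0+b}\in[0,1]. \tag{2.1}$$
We write $v_k:=e^{q_k-p}$.

**Rankings and demand.** A ranking is a permutation $z$ that places product $k$ in position $z_k$. Position $j$ carries a search cost $g(j)$, where $g$ is strictly increasing and $g(1)=0$. Put
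$$w_j:=e^{-g(j)},\qquad W:=\sum_{j=1}^K w_j .$$
A policy is a measurable choice of probabilities $\pi_z(t)$ over rankings. Consumers arrive at unit rate, and cumulative sales solve $B_k(0)=0$ and
$$\dot B_k=\sum_z \pi_z\frac{w_{z_k}e^{\hat q_k(B_k)-p}}{D_z},\qquad D_z:=1+\sum_{j=1}^K w_{z_j}e^{\hat q_j(B_j)-p}. \tag{2.2}$$

### 2.2. The Platform's Ranking Problem

With commission rate $\rho\in(0,1]$, a policy $\Pi$ earns $R_T^\Pi=\rho p\sum_kB_k(T)$ by time $T$. The full-information benchmark $R_T^*$ is the supremum of this revenue over all policies, for the given $Q$. The long-run regret is[2]
$$\mathfrak R_\Pi(Q):=\lim_{T\to\infty}\left(R_T^*-R_T^\Pi\right).$$

The *greedy* policy $\mathsf G$ maximizes the current revenue rate, which under ranking $z$ is $\rho p(1-1/D_z)$. Since the weights $w_j$ decrease strictly, it lists products in nonincreasing order of rating.

## 3. Preliminaries: No-Purchase Mass and Exposure

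Define the *no-purchase mass* $s$ and the *exposure* $x_k$ of product $k$ by
$$\dot s=\sum_z\frac{\pi_z}{D_z},\qquad \dot x_k=\sum_z\frac{\pi_z w_{z_k}}{D_z},\qquad s(0)=x_k(0)=0. \tag{3.1}$$
In particular, $\dot x_k=w_j\dot s$ while product $k$ occupies position $j$.

**Lemma 3.1.** *Under every policy, $s(t)$ increases strictly to infinity, and*
$$t=s+\sum_kB_k,\qquad \sum_kx_k=Ws,\qquad w_Ks\le x_k\le s. \tag{3.2}$$
*Moreover,*
$$x_k=\int_0^{B_k}e^{p-\hat q_k(b)}\,db. \tag{3.3}$$
*Hence $B_k=F_k(x_k)$ for a $C^1$ function $F_k$ that does not depend on the policy, and $F_k'(x)=e^{\hat q_k(F_k(x))-p}\to v_k$ as $x\to\infty$.*

By (3.2), $R_T^\Pi=\rho p\,(T-s(T))$. Comparing revenues thus amounts to comparing no-purchase masses.

## 4. Regret Analysis

For $\eta\in(0,1)$, let $Q_*^K(\eta)$ be the configuration
$$\boldsymbol q=(1,1-\eta,\dots,1-\eta),\qquad \hat{\boldsymbol q}_0=(0,1-\eta,\dots,1-\eta).$$
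We call products $2,\dots,K$ the *rivals*. Define
$$\kappa:=\rho pB_0e^{p-1},\qquad \Psi(y):=\int_y^1\frac{e^r}{r^2}\,dr\quad(0<y\le1).$$
In the notation of MSSV, $\Psi(y)=\psi(-1,-y)$.

### 4.1. The Greedy Policy

For $\eta\in(0,1]$, the expression in MSSV Theorem 4.1 is
$$\mathfrak M_{\mathsf G}^K(\eta):=\frac{(e^{1-p}-e^{1-p-\eta})(e^{g(K)}-1)}{1+e^{1-p}+e^{1-p-\eta}\sum_{j=2}^Ke^{-g(j)}}\,\Psi(\eta). \tag{4.1}$$

**Theorem 4.1.** *Let $K\ge2$ and $\eta\in(0,1)$.*

(i) *In $Q_*^K(\eta)$, keeping product 1 in the first position attains $R_T^*$ for all sufficiently large $T$.*

(ii) *However ties are broken,*
$$\mathfrak R_{\mathsf G}(Q_*^K(\eta))=\kappa\,\mathfrak M_{\mathsf G}^K(\eta).$$

(iii) *The function $\mathfrak M_{\mathsf G}^K$ is nonnegative, continuous, and strictly quasi-concave on $(0,1]$. It has a unique maximizer, which lies in $(0,1)$, and*
$$\mathfrak M_{\mathsf G}^K(1)=0,\qquad \mathfrak M_{\mathsf G}^K(0+)=\frac{e^{g(K)}-1}{W+e^{p-1}}.$$

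**Remark 4.1.** Besides replacing an asymptotic equivalence by an equality, the theorem corrects the original statement in two places.

(a) MSSV state that $\mathfrak R_{\mathsf G}(Q_*^K(\eta))\sim\mathfrak M_{\mathsf G}^K(\eta)$. This omits the factor $\kappa$, which depends on neither $K$ nor $\eta$. The factor is present, with $\rho=1$, in their own calculation (C.44).

(b) They state that $\mathfrak M_{\mathsf G}^K$ is continuous on $[0,1]$ and vanishes at $0$. Expression (4.1) is undefined at $0$, and its limit there is positive. One may extend it by zero or by continuity, but these extensions differ. Both are nonnegative and quasi-concave on $[0,1]$ by part (iii).

### 4.2. The Semi-greedy Policy

The *semi-greedy* policy $\mathsf{SG}$ sorts products by the index
$$\tilde q_k:=\hat q_k(B_k)+\frac{u}{B_0+B_k},$$
where $u>0$. Tied products may be ordered at random.[3] Put
$$\beta:=\frac u{B_0},\qquad \lambda_K:=\frac1{K-1}\sum_{j=1}^{K-1}e^{g(K)-g(j)}.$$
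In $Q_*^K(\eta)$, the bonus affects the regret only through the rating at which product 1 is promoted.

**Theorem 4.2.** *Let $K\ge2$, $\eta\in(0,1)$, and $0<\beta<1-\eta$. The equation*
$$(1-\beta)y+\frac{\beta}{1+\lambda_Ke^{-\eta}\Psi(y)}=\eta \tag{4.2}$$
*has a unique root $y_K\in(0,1)$. It satisfies $\eta<y_K<\eta/(1-\beta)$, and*
$$\frac{\mathfrak R_{\mathsf{SG}}(Q_*^K(\eta))}{\mathfrak R_{\mathsf G}(Q_*^K(\eta))}=\frac{\Psi(y_K)}{\Psi(\eta)}<1 .$$
*Furthermore, $y_K\to\eta/(1-\beta)$ as $K\to\infty$ if and only if $\lambda_K\to\infty$.*

Thus the asymptotic formula (4.20) of MSSV, with $\kappa$ restored, holds exactly when $\lambda_K\to\infty$. This condition covers linear search costs and $g(j)=\gamma\log j$ with $\gamma\ge1$.

## Endnotes

1. Numbered results and equations of MSSV refer to the manuscript titled *Social Learning from Online Reviews with Product Choice*. Our corrections concern that text, which we have not compared with the journal version.

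2. The proofs of Theorems 4.1 and 4.2 establish that the limit exists. For the general configurations of Appendix B, it may be read as an upper limit.

3. Randomization is needed for a trajectory to exist when the bonus keeps several products tied, because placing one of them higher immediately lowers its index relative to the others.

## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $B_0$ | prior weight |
| $B_k$, $x_k$ | cumulative sales and exposure of product $k$ |
| $D_z$ | MNL denominator under ranking $z$ |
| $F_k$ | sales of product $k$ as a function of its exposure |
| $s$ | no-purchase mass |
| $v_k$ | $e^{q_k-p}$ |
| $w_j$, $W$ | position weight $e^{-g(j)}$, and the sum of these weights |
| $\beta$, $\kappa$ | $u/B_0$ and $\rho pB_0e^{p-1}$ |
| $\Psi(y)$ | $\int_y^1e^rr^{-2}\,dr$ |

## Appendix B: Additional Theoretical Results

Nothing in this appendix is used in the proofs of Theorems 4.1 and 4.2. Throughout, $\Pi$ sorts products by $\tilde q_k$ with $0\le\beta<1$, so that $\beta=0$ is the greedy policy.

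### B.1. An Upper Bound for All Configurations

**Proposition B.1.** *For every configuration and every $T>0$,*
$$R_T^*-R_T^\Pi\le6e^2\kappa H,\qquad\text{where } H:=\sum_{j=1}^Ke^{g(j)}.$$

*Proof of Proposition B.1.* Put $c:=2B_0e^p$ and $V:=\sum_kw_kv_k$. By (3.3), $B_k\ge e^{-p}x_k$. Together with (2.1), this gives
$$|\tilde q_k-q_k|\le c/x_k,\qquad |F_k'(x)-v_k|\le ce^{1-p}/x. \tag{B.1}$$

*Step 1.* We bound the misallocation of exposure. For a ranking $z$, let $i(k,z):=\max\{i:z_i\le z_k\}$. The numbers $v_{i(k,z)}$ are nonincreasing in $z_k$ and satisfy $v_{i(k,z)}\le v_k$. By the rearrangement inequality,
$$\sum_kw_kv_{i(k,z)}\le\sum_kw_{z_k}v_{i(k,z)}\le\sum_kw_{z_k}v_k. \tag{B.2}$$

Fix $k$ and $i$ with $q_k>q_i$, and let
$$\phi_{k,i}(t):=\int_0^t\sum_{z:\,i(k,z)=i}\frac{\pi_z}{D_z}\,d\tau .$$
If $i(k,z)=i$, the first $z_k$ positions hold labels at most $i$, so $z_i<z_k\le i$. Hence both $x_k$ and $x_i$ are at least $w_i\phi_{k,i}$. Wherever $\dot\phi_{k,i}>0$, we also have $\tilde q_i\ge\tilde q_k$, so (B.1) gives $(q_k-q_i)\phi_{k,i}\le2c/w_i$. Since $\phi_{k,i}$ starts at zero and grows only while this bound holds, the bound holds at all times. Integrating (B.2) and using $v_k-v_i\le e^{1-p}(q_k-q_i)$, we get
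$$Vs-\sum_kv_kx_k\le\sum_kw_k\sum_{i:\,q_i<q_k}(v_k-v_i)\phi_{k,i}\le2ce^{1-p}WH. \tag{B.3}$$

*Step 2.* Suppose another policy has no-purchase mass $s'<s(T)$ and exposures $x_k'$ at time $T$. Choose $t<T$ with $s(t)=s'$. Both $x_k'$ and $x_k(t)$ lie in $[w_Ks',s']$, and $\sum_kv_kx_k'\le Vs'$ by rearrangement. Thus (3.2), (B.1), and (B.3) give
$$T-t=\sum_k\big(F_k(x_k')-F_k(x_k(t))\big)\le ce^{1-p}\big(2WH+Kg(K)\big).$$
We have $WH\ge K^2$ by Cauchy–Schwarz, and $WH\ge e^{g(K)}\ge g(K)^2$. Hence $Kg(K)\le WH$. Finally, $\dot s\le e^p/W$, so $s(T)-s'\le3ceH$. Multiplying by $\rho p$ proves the claim. □

For fixed $\eta<1-\beta$, Theorems 4.1 and 4.2 give $\mathfrak R_\Pi(Q_*^K(\eta))=\Theta(e^{g(K)}/W)$. The worst-case regret therefore lies between constant multiples of $e^{g(K)}/K$ and $Ke^{g(K)}$. For $g(j)=\gamma(j-1)$, both $W$ and $He^{-g(K)}$ are bounded. The worst-case regret is then $\Theta(e^{\gamma K})$, in agreement with MSSV Corollary 4.1.

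### B.2. Several Underrated Products

Fix $\eta\in(0,1-\beta)$ and $\theta\in(\beta,1-\eta)$. For $2\le m<K$, define $Q_m^K$ as follows. The first $m$ products have qualities $1,1-\eta,\dots,1-\eta$ and initial rating $0$. The others have quality and initial rating $\theta$. This configuration satisfies MSSV Assumption 4.1 and has $q_1-q_2=\eta$. Ties among the first $m$ products are broken by label. The others are ordered uniformly at random among themselves, or arbitrarily if $\beta=0$.

**Proposition B.2.** *There is a constant $c_0>0$, independent of $K$, $m$, and $g$, such that*
$$\mathfrak R_\Pi(Q_m^K)\ge\frac{c_0}{W}\sum_{k=1}^m\left(\frac{w_k}{w_{K-m+k}}-1\right).$$

*Proof of Proposition B.2.* The index of product $k\le m$ is $(q_kB_k+u)/(B_0+B_k)$. It rises from $\beta$ toward $q_k$ and is increasing in both quality and exposure, so these products remain in label order. The other products share a nonincreasing index with limit $\theta$. Product $k\le m$ therefore occupies position $K-m+k$ until it overtakes them, and position $k$ afterwards.

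At that moment its exposure is at least $X_0>0$, the exposure at which the index of product 1 equals $\theta$. Hence, for large $t$,
$$x_k=w_ks-\Delta_k,\qquad \Delta_k\ge X_0\left(\frac{w_k}{w_{K-m+k}}-1\right),$$
with $\Delta_k$ constant.

Put $h_k(x):=F_k(x)-v_Kx$. By Lemma 3.1, every policy satisfies
$$T=(1+v_KW)s+\sum_{k\le m}h_k(x_k).$$
The static ranking $z_k=k$ has $x_k=w_ks$. Let $\delta$ be the no-purchase mass of $\Pi$ minus that of this ranking at time $T$. Subtracting the two equations and applying the mean value theorem gives
$$(1+v_KW)\delta=\sum_{k\le m}h_k'(\zeta_k)(\Delta_k-w_k\delta),$$
where each $\zeta_k\to\infty$ as $T\to\infty$. Therefore
$$\delta\to\frac{\sum_{k\le m}(v_k-v_K)\Delta_k}{1+\sum_kw_kv_k}.$$
The benchmark earns at least as much as the static ranking, so we may take $c_0=\rho p(v_2-v_K)X_0/(1+v_1)$. □

For $g(j)=\log j$ and $m=\lfloor K/2\rfloor$, the sum in Proposition B.2 equals $(K-m)\sum_{k\le m}1/k$. The regret in $Q_m^K$ is then $\Omega(K)$, whereas in $Q_*^K(\eta)$ it is $\Theta(K/\log K)$. Consequently, MSSV Proposition 4.2, MSSV Corollary 4.1, and the worst-case clause of MSSV Theorem 4.2 do not hold for general search costs.

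## Appendix C: Proofs for the Main Theoretical Results

### C.1. Proof for Section 3

*Proof of Lemma 3.1.* Equations (2.2) and (3.1) give
$$\dot s+\sum_k\dot B_k=1,\qquad \sum_k\dot x_k=W\dot s,\qquad w_K\dot s\le\dot x_k\le\dot s,\qquad \dot x_k=e^{p-\hat q_k(B_k)}\dot B_k .$$
Integrating yields (3.2) and (3.3). Also $\dot s\ge1/(1+eK)$, so $s$ increases strictly to infinity. The integrand in (3.3) is continuous and lies between two positive constants. The integral, as a function of $B_k$, therefore has a $C^1$ inverse $F_k:[0,\infty)\to[0,\infty)$ with the stated derivative. The limit of $F_k'$ follows from (2.1). □

### C.2. Proof for Section 4.1

*Proof of Theorem 4.1.* The rivals have constant rating $1-\eta$. By Lemma 3.1, their total sales are $v_2\sum_{k\ge2}x_k=v_2(Ws-x_1)$. Thus every policy satisfies, at time $T$,
$$T=As+h(x_1),\qquad A:=1+v_2W,\qquad h(x):=F_1(x)-v_2x, \tag{C.1}$$
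and $h'(x)\to v_1-v_2>0$ as $x\to\infty$.

*Step 1. The benchmark.* Keeping product 1 first gives $x_1=s$. The resulting no-purchase mass $s^*$ satisfies $T=As^*+h(s^*)$ and tends to infinity with $T$. Since $h$ is continuous and eventually increases to infinity, $h(s^*)=\max_{[0,s^*]}h$ for large $T$. A policy with $s<s^*$ would have $x_1\le s<s^*$, and so
$$T=As+h(x_1)<As^*+h(s^*)=T,$$
a contradiction. This proves (i).

*Step 2. The regret.* The rating of product 1 is $1-y$, where $y:=B_0/(B_0+B_1)$ decreases strictly from $1$ toward $0$. Substituting $r=B_0/(B_0+b)$ in (3.3) gives
$$x_1=\frac{B_0}{v_1}\Psi(y). \tag{C.2}$$
The greedy policy keeps product 1 last until $y=\eta$, and first afterwards. While it is last, $s=e^{g(K)}x_1$. Once it is first, $s-x_1$ stays constant. Hence, for large $T$,
$$x_1=s-\Delta,\qquad \Delta:=(e^{g(K)}-1)\frac{B_0}{v_1}\Psi(\eta).$$

Let $\delta:=s-s^*$, so that $R_T^*-R_T^{\mathsf G}=\rho p\,\delta$. Subtracting the two instances of (C.1) and applying the mean value theorem gives
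$$A\delta=h(s^*)-h(s-\Delta)=h'(\zeta)(\Delta-\delta)$$
for some $\zeta$ between $s^*$ and $s-\Delta$. Both endpoints tend to infinity with $T$, so
$$\delta=\frac{h'(\zeta)\,\Delta}{A+h'(\zeta)}\longrightarrow\frac{(v_1-v_2)\Delta}{1+v_1+v_2(W-1)}=\frac{B_0}{v_1}\mathfrak M_{\mathsf G}^K(\eta).$$
Since $\kappa=\rho pB_0/v_1$, this proves (ii).

*Step 3. The shape.* Nonnegativity, continuity, and the value at $1$ are immediate from (4.1). Put $\xi:=1/(e^\eta-1)=v_2/(v_1-v_2)$, a strictly decreasing function of $\eta$. Then
$$\frac{\mathfrak M_{\mathsf G}^K}{e^{g(K)}-1}=\frac{\Psi}{L},\qquad L:=1+W\xi+e^{p-1}(1+\xi),\qquad \frac{d\Psi}{d\xi}=\left(\frac{e^\eta-1}{\eta}\right)^2 .$$
The last expression increases strictly with $\eta$, so $\Psi$ is strictly concave in $\xi$. Since $L$ is affine, $\Psi-aL$ is strictly concave for every $a$. Thus, if $\Psi/L\ge a$ at two points, then $\Psi/L>a$ between them. This is strict quasi-concavity.

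As $\eta\downarrow0$, we have $\xi\to\infty$ and $d\Psi/d\xi\to1$, so $\Psi/L\to1/(W+e^{p-1})$. This limit is exceeded when $\eta\le e^{-2}$, because then
$$\Psi(\eta)\ge\int_\eta^1\frac{1+r}{r^2}\,dr\ge\frac1\eta+1>\xi+1\ge\frac{L}{W+e^{p-1}} .$$
The maximum is therefore attained in $(0,1)$, and it is unique by strict quasi-concavity. This proves (iii). □

### C.3. Proof for Section 4.2

*Proof of Theorem 4.2.* The index of rival $k$ is $1-\eta+u/(B_0+v_2x_k)$. If two rivals have $x_j>x_k$, then $j$ is ranked below $k$, so $\dot x_j\le\dot x_k$. Thus $\max\{x_j-x_k,0\}$ is nonincreasing and stays at zero. All rivals therefore share one exposure and one index, which is achieved by ordering them uniformly at random.

Their index decreases toward $1-\eta$, while the index $1-(1-\beta)y$ of product 1 increases from $\beta$ toward $1$. So product 1 is last until the indices meet, and first afterwards. While it is last, (3.2) gives each rival the exposure $(W-w_K)s/(K-1)=\lambda_Kx_1$. By (C.2), the indices meet exactly when $y$ solves (4.2). The left side of (4.2) increases continuously and strictly from $0$ to $1$ on $(0,1]$, so the root $y_K$ is unique. Step 2 above now applies with $\Psi(y_K)$ replacing $\Psi(\eta)$ in $\Delta$, which gives the ratio of the regrets.

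Since $\lambda_K>1$ and $e^{-\eta}\Psi(\eta)>\int_\eta^1r^{-2}\,dr=1/\eta-1$, the left side of (4.2) is less than $\eta$ at $y=\eta$. It is greater than $\eta$ at $y=\eta/(1-\beta)$. This proves the bounds on $y_K$. These bounds keep $\Psi(y_K)$ between two positive constants, so the second term of (4.2) tends to zero if and only if $\lambda_K\to\infty$. □
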